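# Regularized Newton Method With and Without Line Search: An Ω(ε^{-3/7}) Lower Bound and O(ε^{-2/5}) Global Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized Newton iteration $x_{k+1}=x_k-\alpha_k(\nabla^2f(x_k)+\lambda_kI)^{-1}\nabla f(x_k)$ on convex functions with Lipschitz Hessian. A closed-form choice of $\lambda_k$ matches the $O(\varepsilon^{-1/2})$ complexity of cubic regularization, and recent line-search-free and decentralized Newton methods build on this fact. We prove that giving up the line search costs a polynomial factor. Every deterministic rule that chooses $\lambda_k\ge0$ and $\alpha_k\in[\frac12,1]$ from information at the current and past iterates needs $\Omega(\varepsilon^{-3/7})$ iterations. With a deterministic line search along the step, the same iteration needs only $O(\varepsilon^{-2/5})$ iterations. It remains a descent method and uses no momentum. The separation persists when every evaluation in the line search is counted. The lower bound applies to the decentralized methods DisGrem and AdaDisGrem on every network and under every mixing schedule.

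## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz Hessian. This paper concerns the minimization of $f$ by the iteration
$$x_{k+1}=x_k-\alpha_k\big(\nabla^2f(x_k)+\lambda_kI\big)^{-1}\nabla f(x_k),\qquad \lambda_k\ge0,\quad \alpha_k\in[\tfrac12,1].\tag{1.1}$$
Write $D$ for the radius of the initial sublevel set, $\varepsilon$ for the target objective gap, and $Q=LD^3/\varepsilon$.

Cubic regularization [19] finds $\lambda_k$ by solving a scalar equation and needs $O(Q^{1/2})$ iterations. The formula $\lambda_k\asymp\sqrt{L\|\nabla f(x_k)\|}$ gives the same bound [9, 15]. Having no search is attractive over a network, where each trial point requires communication. Hu, Xie, Yuan and Zhang [12] therefore base their decentralized method DisGrem on this formula, and they describe its rate as optimal. Yet their secant-based variant AdaDisGrem, which has no convergence theory, reduces the iteration count on one benchmark from 259 to 33.

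This raises two questions. How much can be gained by choosing the parameters in (1.1) better? Can that gain be had without a line search? We show that a polynomial gain is possible, and that no deterministic line-search-free rule can obtain all of it.

| Method class | Lower bound | Upper bound |
|---|---|---|
| (1.1), deterministic, no line search | $\Omega(Q^{3/7})$, **Theorem 4.4** | $O(Q^{1/2})$ [9, 15, 19] |
| (1.1), deterministic, with line search | $\Omega(Q^{2/7})$ evaluations [3] | $O(Q^{2/5})$, **Theorem 6.6** |
| All second-order methods | $\Omega(Q^{2/7})$ [3] | $O(Q^{2/7})$ [5, 14] |

*The bounds of [3, 5, 14] are stated with the initial distance in place of $D$.*

Our contributions are the following.

- **A lower bound for all line-search-free rules.** The rule may know $L$, $D$ and the horizon, remember all derivatives at all iterates, and increase the objective. Its worst-case error after $k$ steps is still $\Omega(LD^3/k^{7/3})$.
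- **A faster rate for the same iteration.** Two function-value tests and a bisection give the error $O(LD^3/k^{5/2})$, with one Hessian per iteration.
- **Consequences for decentralized methods.** No change to the deterministic regularization formula or to the consensus schedule of DisGrem can reach the latter rate. Additional scalar sums across the network can.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the lower bound. Sections 5 and 6 present the algorithm and its analysis. The proofs of the lemmas are in Appendices A and B.

## 2 Related work

**Regularized Newton methods.** The bound $O(Q^{1/2})$ is known for cubic regularization [19], gradient regularization [9, 15] and the backtracking method of [8]. Secant estimates of the regularization appear in [12, 15]. We know of no earlier bound with a smaller exponent for (1.1) on this class.

**Distributed variants.** Iteration (1.1) has been combined with gradient and Hessian tracking [12], with inexact consensus [1], and with compressed Hessians [4]. These works aim to preserve the centralized rate, whereas we ask what that rate can be.

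**Acceleration.** Momentum gives the rate $k^{-3}$ [7, 18] and the optimal rate $k^{-7/2}$ [5, 14, 16]. Our algorithm does not compete with these methods. Its role is closer to that of the silver stepsizes [2], which speed up gradient descent without changing its form. Our analysis compares the iterates with proximal points, following [16, 20]. Extrapolated predictors for proximal subproblems are used in [10, 13], and Dorn [10] bounds their errors by summing second differences along the trajectory. We also use a summability property of the trajectory, but our steps contain no extrapolation. Lemma 6.2 uses Glaeser's bound [11] on the gradient of a nonnegative function.

**Lower bounds.** For convex problems, the best bound known to us that covers arbitrary adaptive parameters in (1.1) is the general one, $\Omega(Q^{2/7})$ [3]. Cartis, Gould and Toint [6] construct slow nonconvex examples for Newton-type methods by prescribing derivatives at the iterates. We also prescribe Hessians at the iterates, through a resisting oracle [17]. Convexity makes this harder, because each prescribed Hessian uses up part of the remaining slope.

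## 3 Preliminaries and assumptions

### 3.1 Notation

Unmarked norms are Euclidean. Put $g=\nabla f$, $H=\nabla^2f$, and
$$B(y,x)=f(y)-f(x)-\langle g(x),y-x\rangle,\qquad \Gamma(x,v)=f(x+v)+f(x-v)-2f(x).$$
Both quantities are nonnegative. The first is convex in $y$ and the second is convex in $v$. The local norms are
$$\|w\|_x^2=w^\top(H(x)+I)w,\qquad \|e\|_{x,*}^2=e^\top(H(x)+I)^{-1}e.$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants. Unless stated otherwise, these do not depend on the small constants $c,\beta,\kappa,\delta$ introduced below.

### 3.2 Assumptions

**Assumption 3.1.** The function $f$ is convex, $H$ is $L$-Lipschitz, and $\|g(x_0)\|\le LD^2$. There is a minimizer $x_\star$ such that $\|x-x_\star\|\le D$ whenever $f(x)\le f(x_0)$.

The bound on $g(x_0)$ only removes an additive logarithm from Theorem 6.6. We write $\Delta_k=f(x_k)-f(x_\star)$.

**Definition 3.2.** A *line-search-free rule* chooses $(\lambda_k,\alpha_k)$ in (1.1) as an arbitrary deterministic function of $L$, $D$, the horizon, the points $x_0,\dots,x_k$, and the values and derivatives of $f$ at these points.

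This includes cubic regularization with a fixed constant, gradient regularization, secant rules and predetermined schedules. It excludes methods that evaluate $f$ at trial points and then discard them.

## 4 The lower bound

### 4.1 Design motivation

Take $L\asymp1$, a horizon $N$, and a function that decreases with slope 1 along one coordinate.

**1. Curvature at one point is cheap.** A Hessian of size $\theta$ can be switched on and off within distance $\theta$, which changes the slope by $\theta^2$. An adversary can therefore show curvature $\theta\asymp N^{-1/2}$ at all $N$ iterates.

**2. This curvature deflects long steps.** An off-diagonal entry $\theta$ moves a step with $\lambda=1/\eta$ sideways by $\theta\eta^2$. The adversary builds a new ramp in that direction. The ramp matters once $\theta\eta^3\gg1$, that is, once $\eta\gg N^{1/6}$. This suggests that $N$ steps cover only distance $N^{7/6}$.

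**3. The punishment must be recursive.** A rule could alternate long steps with short periods of repair. Each new ramp is therefore defended in the same way, and a system of allowances records how long the repair must take.

### 4.2 Full construction

We choose, in this order, a small constant $c$, a small constant $\beta$, a large constant $C_0$, and a sufficiently large $N$. Set
$$\theta_0=\frac c{\sqrt{2N}},\qquad \bar w=C_0\theta_0^{-1/3},\qquad R=\frac{2N\bar w}c\asymp_{c,C_0} N^{7/6},\qquad \mu=\frac cR .$$

**Deflectors.** Fix four $C^\infty$ functions of one variable:

- $\psi=0$ on $(-\infty,-3]$, $0\le\psi''\le1$, $\psi''=1$ on $[-2,2]$, and $\psi''=0$ on $[3,\infty)$;
- $\chi(u)=u$ on $[-\frac12,\frac12]$, $|\chi|\le1$, and $\chi'=0$ outside $[-1,1]$;
- $V=0$ on $[-\frac14,\frac14]$, $V''\ge6|\chi''|$, and $V''=0$ outside $[-2,2]$;
- $\sigma$ is convex and $\sigma(y)=\max\{y,0\}$ for $|y|\ge1$.

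For $\gamma\in\{0,1\}$ define the *deflector*
$$\Psi_\gamma(p,u)=\psi(p+\beta\chi(u))+\psi(p-8-\beta\chi(u))+\gamma\psi(p)+V(u).$$
It is convex, since $0\le\psi'\le6$ and $V''$ dominates the terms containing $\chi''$. It equals $V(u)$ for $p\le-4$. For $p\ge12$ it equals $A_\gamma(p)+V(u)$ with $A_\gamma$ affine. Convexity then gives $\Psi_\gamma\ge A_\gamma$ everywhere.

**Ramps.** A *ramp* has a signed coordinate $\xi$, parameters $(r,a,\theta,n,\tau,\gamma)$, and a finite set $J$ of integers with one side coordinate $u_j$ for each $j\in J$. With $p=(r-\xi)/\theta$, its contribution to the objective is
$$S=a^{3/2}\sigma\!\Big(\frac{\ell(\xi)}{a^{3/2}}\Big)+\theta^3\sum_{j\in J}\Big[\Psi_\gamma\Big(p-j,\frac{u_j}\theta\Big)-A_\gamma(p-j)\Big],$$
$$\ell(\xi)=a\Big(\xi-\frac r2\Big)+\theta^3\sum_{j\in J}A_\gamma(p-j).$$
It has length $r$ and slope about $a$. It is designed to withstand $n$ steps whose inverse regularizations sum to $\tau$. Its *rate* is $\rho=n/\tau$.

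The *root* ramp has parameters $(R,1,\theta_0,2N,2N\bar w,1)$. Every other ramp is determined by $(r,\tau)$ through
$$n=c(\beta^2r\tau)^{1/3},\qquad a=\frac{cr}{\beta^2\tau},\qquad\theta=\frac n{\beta^2\tau},\qquad\gamma=0,\tag{4.1}$$
and will have $n\ge2$ and $\tau\le1/\theta_0$. All ramps then satisfy
$$n\theta^2=c^2a,\qquad a\le c^4r^2,\qquad\mu r\le ca,\qquad\mu\le\beta\theta.\tag{4.2}$$

**The adversary.** The objective is $f=\frac\mu2\|x\|^2+\sum S$, summed over the ramps created so far. Each ramp has an integer *deadline* and is *live* until it is retired. A retired ramp stays in $f$ and is never changed again.

Initially $x_0=Re_1$, and the only ramp is the root, with coordinate $\langle e_1,x\rangle$, $J=\emptyset$ and deadline $2N-1$. Each index $0\le m<2N$ has the *allowance* $w_m=\bar w$. Iteration $k$ proceeds as follows; at $k=N$ only the additions in (A) are made.

- **(A)** For each live ramp, add to $J$ the missing integers of $(p-1,p+4)$, each with an unused side coordinate. Answer with the current $f$ and receive $(\lambda_k,\alpha_k)$. Put $\eta=1/(\lambda_k+\mu)$ and $\tilde\eta=\min\{\eta,1/\theta_0\}$.
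- **(B)** If $\tilde\eta\le w_k$, retire the ramps with deadline $k$.
- **(C)** Otherwise let $P\ge2$ be the least integer with $w_k+\dots+w_{k+P-1}\ge2\tilde\eta$, or $P=2N-k$ if there is none. Then:
  1. Choose a live ramp with $P\le\min\{3n,4\rho\tilde\eta\}$, the *parent*, and let $u$ be its side coordinate with index $\lfloor p\rfloor$ at $x_k$.
  2. Retire all ramps with deadline less than $k+P$.
  3. Create a ramp with coordinate $\xi=\pm u$, length $r=\xi(x_{k+1})>0$, $\tau=\tilde\eta$, $J=\emptyset$ and deadline $k+P-1$.
  4. Set $w_m=\tilde\eta/P$ for $k<m<k+P$.

### 4.3 Analysis of the construction

**Lemma 4.1.** Suppose a ramp is live at no more than $n$ iterates. Suppose also that the steps between these iterates have $\sum\tilde\eta\le\tau$, with $\eta=\tilde\eta$ unless the ramp is the root. Then at each of these iterates:

(a) $0.9r\le\xi\le r$ and $S\ge ar/4$.

(b) If the ramp is chosen as the parent in (C), then $|u|\le\theta/4$ at all iterates so far. The new ramp has $r'\ge3\theta$, $a'\ge\theta^2/c^2$ and $n'\ge P$.

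**Lemma 4.2.** A parent always exists in (C), and every ramp satisfies the hypotheses of Lemma 4.1. At every iterate $k\le N$, some live ramp has $n\ge N$.

**Lemma 4.3.** The final $f$ is $C^\infty$, is $\mu$-strongly convex, and agrees with all the answers given. Its Hessian is Lipschitz with an absolute constant, $\min f=f(0)=0$, and $f(x_0)\le R$.

**Theorem 4.4.** There are absolute constants $c_0,C>0$ with the following property. For all $L,D>0$, $N\ge1$ and $d\ge CN^2$, and every line-search-free rule on $\mathbb R^d$, there are a strongly convex $C^\infty$ function $f$ and a point $x_0$ satisfying Assumption 3.1 such that
$$\min_{0\le k\le N}\Delta_k\ \ge\ c_0\,\frac{LD^3}{N^{7/3}} .$$

*Proof.* We may assume that $N$ is large, since a bound for one horizon holds for all smaller ones. The construction uses at most $1+5(N+1)^2$ coordinates.

At each iterate take the ramp given by Lemma 4.2. If it is the root, then $ar=R$. Otherwise (4.1) gives $ar\ge n^6/\tau^3\ge N^6\theta_0^3\ge R$. All terms of $f$ are nonnegative, so Lemma 4.1(a) gives $\Delta_k\ge R/4$.

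By Lemma 4.3, the initial sublevel set has radius at most $\sqrt{2R/\mu}=R\sqrt{2/c}$. Also $\|g(x_0)\|\lesssim1$. Thus Assumption 3.1 holds with $L=O(1)$ and $D=O(R)$, and
$$\frac{\Delta_k}{LD^3}=\Omega(R^{-2})=\Omega(N^{-7/3}).$$
General $L$ and $D$ follow by rescaling $x$ and $f$. The scale factors are known in advance, so the rule can be rescaled as well. ∎

**Corollary 4.5.** The bound of Theorem 4.4 holds for DisGrem and AdaDisGrem [12] on every network and for every mixing schedule. It remains true if their regularization formula is replaced by any line-search-free rule common to all agents.

*Proof.* Give all agents the same $f$ and $x_0$. Their states then stay identical, the trackers equal $g(x_k)$ and $H(x_k)$, and the eigenvalue shift is zero. The common iterate follows (1.1). ∎

## 5 The line-search algorithm

### 5.1 Design motivation

**1. Flat steps may be long.** Along proximal trajectories, changes of direction are paid for by a decrease of $\|g\|^2$. Most of the trajectory is therefore nearly straight, and $f$ is nearly affine along it. We choose $\lambda$ by measuring the second difference of $f$ on the line of the step.

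**2. The landing point must be selected.** The adversary of Section 4 hides curvature in narrow zones around the iterates. Bisection on the directional derivative finds a point that lies in no such zone.

### 5.2 Full algorithm

Let $\kappa$ be a sufficiently small absolute constant, put $K=\kappa^{-9}$, and let $\delta>0$ be sufficiently small in terms of $\kappa$. We assume $g(x_0)\ne0$.

**Algorithm 1.** Given $x_0$ and $L$, repeat for $k=0,1,\dots$

- **(A) Regularization.** Start from $\eta=2\eta_{k-1}$, or from $\eta=(\kappa\delta)^{1/4}(L\|g(x_0)\|)^{-1/2}$ if $k=0$. Halve $\eta$ until the step $s_k(\eta)=-(H(x_k)+I/\eta)^{-1}g(x_k)$ satisfies
$$\Gamma\big(x_k,4s_k(\eta)\big)\le\frac\delta{L^2\eta^3},\qquad\Gamma\big(x_k,Ks_k(\eta)\big)\le\frac1{L^2\eta^3}.\tag{5.1}$$
Call the results $\eta_k$ and $s_k$.
- **(B) Bisection.** Start from $\mathcal I=[1-\kappa,1]$. While $|\mathcal I|(1+L\eta_k\|s_k\|)^3>\delta$, replace $\mathcal I$ by a half on which $t\mapsto\langle g(x_k+ts_k),s_k\rangle$ increases least.
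- **(C) Step.** Let $\alpha_k$ be the midpoint of $\mathcal I$ and set $x_{k+1}=x_k+\alpha_ks_k$.

This is (1.1) with $\lambda_k=1/\eta_k$.

### 5.3 Communication cost per iteration

Suppose $f$ is an average of local functions and sums are computed exactly along a spanning tree. Each iteration aggregates one gradient and one Hessian. Each trial in (A) broadcasts a vector and aggregates two scalars. Each halving in (B) broadcasts and aggregates one scalar. Thus the line search adds no matrix communication.

## 6 Convergence analysis

Divide $f$ by $L$, so that $L=1$. The rescaling $f\mapsto\eta^3f(\cdot/\eta)$ preserves $L=1$ and turns the parameter $\eta$ into 1. It multiplies lengths by $\eta$, gradients by $\eta^2$ and values by $\eta^3$. A statement *in units $\eta$* refers to this rescaled problem.

We first show that the Taylor error of each long step is far below the threshold $\delta$. We then show that each rejection in (A) forces a change in the squared gradient norm comparable to that threshold.

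### 6.1 Taylor errors of long steps

**Lemma 6.1.** (a) If $\|w\|\le1$, then $B(x+w,x)\le\|w\|_x^2\lesssim B(x+w,x)+\|w\|^2$ and $\|\cdot\|_{x+w}\asymp\|\cdot\|_x$.

(b) If $\Gamma(x,Kv)\le1$, then for $t,t'\in[0,3]$,
$$\pm\big(H(x+tv)-H(x+t'v)\big)\preceq C\,(|t-t'|/K)^{1/3}\big(H(x+t'v)+I\big).$$

**Lemma 6.2.** In units $\eta_k$, write $x'=x_{k+1}$. Then $s_k^\top H(x')s_k\lesssim\delta/\kappa$. If $v=\rho s_k+w$ with $0\le\rho\le2$ and $\|w\|_{x'}^2\lesssim\delta/\kappa$, then
$$\|g(x'+v)-g(x')-H(x')v\|_{x',*}^2\lesssim\kappa\delta .$$

### 6.2 Comparison with proximal points

Put $h_k=\alpha_k\eta_k$ and $t_k=\sum_{l<k}h_l$, and note that $h_k\le4h_{k-1}$. Define $y_0=x_0$ and
$$y_{k+1}=\arg\min_y\Big\{f(y)+\frac{\|y-x_k\|^2}{2h_k}\Big\},$$
$$b_k=g(y_k),\qquad z_k=x_k-y_k,\qquad e_k=g(x_{k+1})+\frac{s_k}{\eta_k},\qquad E(t)=\frac{D^2}t+\frac1{t^3}.$$

**Lemma 6.3.** In units $\eta_k$,
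$$\|e_k\|_{x_{k+1},*}^2+B(x_{k+1},y_{k+1})+\|z_{k+1}\|^2\lesssim\kappa\delta.\tag{6.1}$$
In the original units, $h_k\|b_{k+1}\|^2\lesssim\Delta_k-\Delta_{k+1}$ and $\Delta_{k+1}\lesssim E(t_{k+1})$.

### 6.3 The cost of a rejection

Let
$$d_l=\big|\,\|b_l\|^2-\|b_{l+1}\|^2\big|+\kappa\delta\,\eta_l^{-4}.$$
Let $\nu$ be the measure that, for each $l$, places mass $d_l$ at both $t_l$ and $t_{l+1}$.

**Lemma 6.4.** For each $M\ge1$ there is a constant $C_M$, depending only on $M$, with the following property. Let $k\ge1$, $\eta_k\le\eta\le2\eta_{k-1}$ and $t_k\ge4M\eta$. If
$$W:=\eta^4\,\nu\big([t_k-4M\eta,\ t_k+4M\eta]\big)\le1/C_M,$$
then $\Gamma(x_k,Ms_k(\eta))\le C_MW/\eta^3$.

### 6.4 Global rate

From here on, $O(\cdot)$ may depend on the fixed constants $\kappa$ and $\delta$.

**Proposition 6.5.** For every $T>0$,
$$\sum_{k:\ T/2<t_{k+1}\le T}h_k^{-4}=O\big(D^2T^{-2}+T^{-4}\big).$$

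**Theorem 6.6.** Under Assumption 3.1, Algorithm 1 is a descent method. For $0<\varepsilon\le LD^3$ it reaches $\Delta_k\le\varepsilon$ within $O(Q^{2/5})$ iterations. It uses $O(Q^{2/5})$ Hessians, gradients, linear solves and function values, and $O(Q^{2/5}\log(2+Q))$ directional derivatives.

*Proof.* Assume $\Delta_0>\varepsilon$. Then $\varepsilon/D\le\|g(x_0)\|\le D^2$, so $Dt_1$ lies between $\Omega(1)$ and $O(\sqrt Q)$. Lemma 6.3 gives descent, and it gives $\Delta_k\le\varepsilon$ as soon as $t_k\ge T_\star$, where $T_\star\asymp D^2/\varepsilon$.

Suppose $n$ steps end in $(T/2,T]$. Hölder's inequality and Proposition 6.5 give
$$n^5\le\Big(\sum h_k\Big)^4\sum h_k^{-4}=O(D^2T^2+1).$$
Summing over dyadic $T$ between $t_1$ and $2T_\star$ gives $O(Q^{2/5})$ steps.

Stage (A) makes at most $2k+1+\log_2(\eta_0/\eta_k)$ trials through iteration $k$. Proposition 6.5 with $T=t_{k+1}$ gives $(\eta_0/\eta_k)^4=O(Q)$. Before termination we have $\eta_k=O(T_\star)$ and $\|s_k\|\le4D$, so each bisection has $O(\log(2+Q))$ stages. ∎

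Since $2/5<3/7$, Theorems 4.4 and 6.6 separate the two classes even when every evaluation is counted.

## 7 Conclusion and future directions

A line search changes the worst-case exponent of the regularized Newton method. With it, the iteration converges at rate $k^{-5/2}$. Without it, no deterministic rule improves on $k^{-7/3}$, so gradient regularization is within a factor $k^{1/3}$ of the best such rule.

We have not determined the exact exponent of either class. The lower bound uses dimension of order $N^2$ and does not cover randomized rules. The constants in Algorithm 1 were chosen for the proof, and we make no claim about its practical speed. Its distributed implementation assumes exact sums; an analysis under finite gossip is left open.

## Appendix A Proofs for the lower bound

Lemmas 4.1 and 4.2 are proved together by induction on the iteration. In particular, Lemma 4.1(b) is available for the parent of any existing ramp.

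### A.1 Proof of Lemma 4.1

Call $j\in J$ *active* if $p<j+12$. Along with (a), we prove by induction that $p$ increases and that $|u_j|\le\theta/4$ for every active $j$. There are at most 16 active indices.

**Step 1: local form.** We have $|J|\le5n$ and $0\le j<0.1r/\theta+4$, and $\theta\le c^3r$ by (4.2). For $|\xi|\le r$, the sum in $\ell$ is therefore $O(n\theta^2r)=O(c^2ar)$. Hence $\ell\ge ar/4>a^{3/2}$ on $[0.9r,r]$ and $\ell<-a^{3/2}$ on $[-0.1r,0.1r]$. It follows that
$$S=a(\xi-r/2)+\theta^3\sum_j\Psi_\gamma(p-j,u_j/\theta)\ \ge\ ar/4\qquad(0.9r\le\xi\le r),\tag{A.1}$$
$$S=\theta^3\sum_jV(u_j/\theta)\qquad(|\xi|\le0.1r).\tag{A.2}$$

If the ramp has a parent, then $\xi>2\theta_{\rm par}$ at the current iterate. The parent's deflector therefore contributes no second derivative involving $\xi$. It contributes a slope $O(\theta_{\rm par}^2)=O(c^2a)$.

An active side coordinate carries no ramp yet, and an inactive one is not coupled to $\xi$. So $\xi$ and the active $u_j$ form a separate block of the Hessian, equal to
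$$\mu I+q_*e_\xi e_\xi^\top+\sum_{j\text{ active}}q_j(e_\xi+\beta_je_j)(e_\xi+\beta_je_j)^\top .$$
Here $e_\xi$ and $e_j$ are the coordinate vectors, $\beta_j=\pm\beta$, $0\le q_j\le\theta$, $q_{\lfloor p\rfloor}=\theta$, and $q_*\asymp\gamma\theta$. We used that the first two terms of $\Psi_\gamma$ never have $\psi''\neq0$ at the same point. By (4.2), the gradient components satisfy $g_\xi\asymp a$ and $|g_j|\le7\beta\theta^2$.

**Step 2: the Newton system.** Let $(-X,(U_j))$ be the undamped step in this block. The equations for the side coordinates give
$$U_j=\frac{\eta\,(q_j\beta_jX-g_j)}{1+\beta^2q_j\eta}.\tag{A.3}$$
Substituting them into the remaining equation gives
$$X\Big(\frac1\eta+q_*+\sum_j\frac{q_j}{1+\beta^2q_j\eta}\Big)=g_\xi-\sum_j\frac{\eta q_j\beta_jg_j}{1+\beta^2q_j\eta}=g_\xi+O(\theta^2).$$
Therefore
$$X\asymp a\eta\,\frac{1+\beta^2\theta\eta}{1+\theta\eta}\quad(\gamma=0),\qquad X\asymp\tilde\eta\quad(\text{root}).\tag{A.4}$$
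In both cases $X\gtrsim a\min\{\eta,1/\theta\}$, so $p$ increases.

**Step 3: closing the induction.** For $\gamma=0$, (A.4) gives $X\lesssim a/\theta+a\beta^2\eta$. The total decrease of $\xi$ is thus $O(an/\theta+a\beta^2\tau)=O(cr)$. For the root it is $O(\tau)=O(cR)$. This proves (a).

Suppose $j$ is still active after a step. Then $X\le32\theta$. Since $a\ge\theta^2/c^2$, this forces $\theta\eta\le1$ and $X\asymp a\eta$. By (A.3), $|U_j|\lesssim\eta\theta^2\lesssim c^2X$. These steps decrease $\xi$ by at most $16\theta$ in total. So $|u_j|=O(c^2\theta)$, which is at most $\theta/4$.

**Step 4: deflection.** In (C) we have $\rho\tilde\eta\ge1/2$. By (A.4) this implies $X\ge14\theta$. For $j=\lfloor p\rfloor$, (A.3) then gives
$$|U_j|\ge\frac{\beta\theta\eta X}{2(1+\beta^2\theta\eta)} .$$

If $\gamma=0$, then $\theta\eta\ge1/(2\beta^2)$, so $|U_j|\gtrsim\beta a\eta\ge\theta/(2\beta c^2)$. Hence $r'\ge3\theta$ and $r'\gtrsim\beta a\tilde\eta$. By (4.1),
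$$a'\gtrsim\frac c\beta\,a,\qquad n'^3\gtrsim c^3\beta^3a\tilde\eta^2=\frac c\beta\,n(\rho\tilde\eta)^2\ge\frac c{48\beta}P^3 .$$
For small $\beta$ we obtain $a'\ge a\ge\theta^2/c^2$ and $n'\ge P$.

For the root, $\tilde\eta\ge P\bar w/4$, which is large, and $r'\gtrsim\beta\theta_0\tilde\eta^2$. Hence
$$a'\gtrsim c\theta_0\tilde\eta/\beta,\qquad n'\gtrsim c\beta\theta_0^{1/3}\tilde\eta\ge c\beta C_0P/4.$$
For large $C_0$ and $N$ this proves (b). ∎

### A.2 Proof of Lemma 4.2

We verify three invariants at each iterate $k$.

1. $w_k\le w_{k+1}\le\dots\le w_{2N-1}\le\bar w$.
2. For a live ramp with deadline $m$, the sum of $\tilde\eta$ since its creation, plus $w_k+\dots+w_m$, is at most $\tau$. There are at most $n$ iterates from its creation through $m$.
3. For every $m\in[k,2N)$, some live ramp has deadline at least $m$ and rate $\rho\ge1/w_m$.

They hold initially and are preserved by (B). Invariant 2 gives the hypotheses of Lemma 4.1. Indeed, if a ramp other than the root survives a step, then $\tilde\eta<\tau\le1/\theta_0$, so $\eta=\tilde\eta$.

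In case (C), the first $P-1$ allowances sum to less than $2\tilde\eta$. Let $m=k+\lfloor P/2\rfloor-1$. At least $P/2$ of those allowances are at least $w_m$, so $w_m<4\tilde\eta/P$. The ramp given by invariant 3 for this $m$ has $\rho\tilde\eta\ge P/4$. By invariant 2 it has $n\ge\lfloor P/2\rfloor\ge P/3$. So a parent exists.

The new ramp has $n'\ge P$ and $\tau'=\tilde\eta$. It therefore satisfies invariant 2, and it provides invariant 3 for $m<k+P$. For larger $m$, the earlier ramps survive.

Suppose the first $P$ allowances had sum at least $2\tilde\eta$. Then $\tilde\eta/P\le w_{k+P-1}$, which preserves invariant 1. The step and the new allowances total at most $2\tilde\eta$, which preserves invariant 2 for the surviving ramps. In the remaining case $P=2N-k\ge N$, no earlier ramp survives, and $\tilde\eta/P\le1/(\theta_0N)\le\bar w$.

Finally, apply invariant 3 with $m=2N-1$. The ramp it gives is either the root or was created with $P\ge N$. ∎

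### A.3 Proof of Lemma 4.3

When $j$ is added to $J$, every earlier iterate at which the ramp was live has $p\le j-4$ and $u_j=0$. By (A.1), $f$ does not change near these points. Iterates before the ramp's creation have $|\xi|\le\theta_{\rm par}/4<0.1r$. By (A.2), neither the creation of the ramp nor the addition of $j$ changes $f$ near them. So all answers remain valid.

Each $S$ is smooth, convex and nonnegative, and it vanishes at the origin. Also $f(x_0)=R/2+\mu R^2/2+O(\theta_0^3)\le R$.

Since $|\ell'|\le a$, the first term of $S$ has a bounded third derivative. Each scaled deflector has bounded third derivatives as well. They involve $\xi$ only if $-4<p-j<12$, which at any point of $\mathbb R^d$ holds for at most 16 indices per ramp. Each coordinate is the main coordinate of at most one ramp and the side coordinate of at most one deflector. Hence, for all $x$ and $v$,
$$|\nabla^3f(x)[v,v,v]|\lesssim\sum_i|v_i|^3\le\|v\|^3 .\qquad∎$$

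## Appendix B Proofs for the convergence analysis

### B.1 Proof of Lemma 6.1

Part (a) follows from Taylor's formula and $\|H(x+w)-H(x)\|\le1$.

For (b), let $F=B(\cdot,x)$. The convex function $t\mapsto F(x+tv)$ takes values in $[0,1]$ on $[-K,K]$, so its slope on $[0,3]$ is $O(1/K)$. Put $p=x+t'v$ and $p'=x+tv$. Write $p'=(1-\tau)p+\tau q$, with $q=x\pm Kv$ and $\tau\asymp|t-t'|/K$. Then
$$(1-\tau)f(p)+\tau f(q)-f(p')\le\tau+|F(p)-F(p')|\lesssim\tau.$$
By convexity, $\Gamma(p',w)\le(1-\tau)\Gamma\big(p,\frac w{1-\tau}\big)+O(\tau)$. Expanding both sides at $\|w\|=\tau^{1/3}$ gives
$$H(p')\preceq H(p)/(1-\tau)+O(\tau^{1/3})I.$$
Exchanging $t$ and $t'$ gives the reverse bound. ∎

By (a), the test (5.1) passes whenever $\eta^4\|g(x_k)\|^2\le\kappa\delta$. So stage (A) terminates, and its first trial at $k=0$ is accepted.

### B.2 Proof of Lemma 6.2

Write $x=x_k$, $s=s_k$, $G(t)=g(x+ts)$ and $\|\cdot\|_*=\|\cdot\|_{x',*}$. By the first test in (5.1), the nondecreasing function $\langle G(t),s\rangle$ increases by at most $\delta$ on $[0,3]$. By the second test, Lemma 6.1(b) applies.

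**Step 1: a chord estimate.** Let $[t_0,t_1]\subset[0,3]$ have length $\ell$, and let $m$ be the increase of $\langle G,s\rangle$ on it. For $t=(1-\tau)t_0+\tau t_1$ define
$$\phi(w)=(1-\tau)f(x+t_0s+w)+\tau f(x+t_1s+w)-f(x+ts+w)\ge0 .$$
Then $\phi(0)\le\ell m$. Put $\epsilon=(\ell/K)^{1/3}=\kappa^3\ell^{1/3}$. By Lemma 6.1(b), $\nabla^2\phi(0)\preceq C\epsilon(H(x')+I)$, and $\nabla^2\phi$ is 2-Lipschitz. So for $\|w\|_{x'}\le\epsilon$,
$$0\le\phi(w)\le\ell m+\langle\nabla\phi(0),w\rangle+O(\epsilon\|w\|_{x'}^2).$$
The choice $\|w\|_{x'}^2=\ell m/\epsilon$ is allowed, because $m\le\delta\le1/K$. It yields
$$\|(1-\tau)G(t_0)+\tau G(t_1)-G(t)\|_*\lesssim\sqrt{\epsilon\ell m}.\tag{B.1}$$
If $m=0$, then $\phi$ is minimized at $0$ and (B.1) is immediate.

**Step 2: secant slopes.** Let $\bar G$ be the secant slope of $G$ on $[0,3]$. By (B.1),
$$\|G(t)-G(0)-t\bar G\|_*\lesssim\sqrt{\kappa^3\delta}\qquad(0\le t\le3).\tag{B.2}$$
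So the secant slope on $[1-\kappa,1]$ is within $O(\sqrt{\kappa\delta})$ of $\bar G$.

Every bisection interval has $m\le\delta\ell/\kappa$. By (B.1), passing to a half changes the secant slope by $O(\kappa\sqrt\delta\,\ell^{1/6})$. These changes sum to $O(\kappa\sqrt\delta)$. On the last interval, the secant slope differs from $H(x')s$ by at most $\ell\|s\|^2\le\delta$. Hence
$$\|H(x')s-\bar G\|_*\lesssim\sqrt{\kappa\delta},\qquad s^\top H(x')s\le m/\ell+\ell\|s\|^3\lesssim\delta/\kappa .$$
Together with (B.2), this proves the lemma for $w=0$.

**Step 3: the perturbation.** Adding $w$ changes the Taylor error by $\int_0^1(H(x'+\rho s+tw)-H(x'))w\,dt$. By Lemma 6.1(b), its dual norm is $O((\kappa^3+\|w\|)\|w\|_{x'})$. This is $O(\sqrt{\kappa\delta})$ when $\delta\le\kappa^3$. ∎

### B.3 Proof of Lemma 6.3

**Step 1: the residual.** The Newton equation gives
$$e_k=\big[g(x_{k+1})-g(x_k)-\alpha_kH(x_k)s_k\big]-(1-\alpha_k)H(x_k)s_k.\tag{B.3}$$
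In units $\eta_0$ we have $\|s_0\|_{x_0}^2\le\kappa\delta$, which gives the bound on $e_0$.

For $k\ge1$, work in units $\eta_{k-1}$ and write $H=H(x_k)$. Assume only that $\|e_{k-1}\|_{x_k,*}^2\le\delta$. Since $g(x_k)=e_{k-1}-s_{k-1}$,
$$s_k(\eta)-\eta s_{k-1}=-(H+I/\eta)^{-1}(e_{k-1}+\eta Hs_{k-1}).\tag{B.4}$$
For $\eta=\eta_k\le2$, Lemma 6.2 shows that this vector has squared local norm $O(\delta/\kappa)$. Hence $s_k^\top Hs_k\lesssim\delta/\kappa$, and Lemma 6.2 applies to $v=\alpha_ks_k$. Both terms of (B.3) thus have squared dual norm $O(\kappa\delta)$.

Passing to units $\eta_k\le2\eta_{k-1}$ and to the norm at $x_{k+1}$ costs an absolute factor. For small $\kappa$ the result is at most $\delta$, which closes the induction.

**Step 2: the proximal point.** Work in units $\eta_k$. Let $\phi=f+\|\cdot-x_k\|^2/(2h_k)$, $x'=x_{k+1}$ and $q=\|e_k\|_{x',*}$. Since $\nabla\phi(x')=e_k$,
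$$\phi(x'+w)\ge\phi(x')-q\|w\|_{x'}+\tfrac13\|w\|_{x'}^2\qquad(\|w\|_{x'}\le1).$$
By convexity, the minimizer lies in $\|w\|_{x'}\le3q$. Therefore
$$B(x',y_{k+1})+\frac{\|z_{k+1}\|^2}{2h_k}=\phi(x')-\min\phi\le q^2 ,$$
which proves (6.1).

**Step 3: descent.** By Lemma 6.1(b), the Hessians along the step lie within $\pm\frac14(H(x_k)+I)$ of $H(x_k)$. Hence $\Delta_k-\Delta_{k+1}\ge\frac3{16}\|s_k\|_{x_k}^2$, and (B.3) gives $q\lesssim\|s_k\|_{x_k}$. It follows that $f(x_k)-\min\phi\lesssim\Delta_k-\Delta_{k+1}$.

By strong convexity of $\phi$, the left side is at least $h_k\|b_{k+1}\|^2/2$. Evaluating $\phi$ on the segment $[x_k,x_\star]$ gives, in the original units and for an absolute $c_1\in(0,1)$,
$$\Delta_{k+1}\le\Delta_k\big(1-c_1\min\{1,h_k\Delta_k/D^2\}\big),\qquad\Delta_{k+1}\le E(h_k).$$

We prove $\Delta_{k+1}\le AE(t_{k+1})$ by induction, with $A=(3/c_1)^3$. If $h_k\ge c_1t_{k+1}/3$, which includes $k=0$, use the second inequality. Otherwise we may assume $\Delta_k>AE(t_{k+1})$. The first inequality then gives $\Delta_{k+1}\le(1-3h_k/t_{k+1})\Delta_k$, while $E(t_{k+1})\ge(1-3h_k/t_{k+1})E(t_k)$. ∎

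The iterates stay in a compact set, so the $\eta_k$ are bounded below. In particular, $t_k$ grows at least linearly.

### B.4 Proof of Lemma 6.4

**Step 1: straightness.** Put $r_l=z_l/h_l$. Then $y_{l+1}-y_l=h_l(r_l-b_{l+1})$, and (6.1) gives $\|r_l\|^2\lesssim\kappa\delta\eta_l^{-4}$. For $i<j$, convexity gives
$$B(y_j,y_i)\le\sum_{l=i}^{j-1}h_l\langle b_{l+1}-b_i,\,r_l-b_{l+1}\rangle .$$
Since $-2\langle b_{l+1}-b_i,b_{l+1}\rangle=\|b_i\|^2-\|b_{l+1}\|^2-\|b_{l+1}-b_i\|^2$, Young's inequality yields
$$B(y_j,y_i)+\sum_{l=i}^{j-1}h_l\|b_{l+1}-b_i\|^2\lesssim(t_j-t_i)\sum_{l=i}^{j-1}d_l.\tag{B.5}$$
The same computation for one step gives $\|b_{l+1}\|^2\le\|b_l\|^2+\|r_l\|^2$. Hence
$$d_l\le\|b_l\|^2-\|b_{l+1}\|^2+O(\kappa\delta\eta_l^{-4}).\tag{B.6}$$

For the rest of this proof we use units $\eta$, and constants may depend on $M$. We have $h_{k-1}\ge\frac14$ and $W\ge\kappa\delta$. So the errors (6.1) of the two preceding steps are $O(W)$.

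Put $T=4M$, $y=y_k$ and $F=B(\cdot,y)$. Take the largest $i$ with $t_i\le t_k-T$ and the smallest $j$ with $t_j\ge t_k+T$. Each step $l\in[i,j)$ has an endpoint in the window, so $\sum_{l=i}^{j-1}d_l\le W$.

**Step 2: two distant points.** We claim that there are points $p_\pm$ with
$$F(p_\pm)\lesssim W,\qquad\|p_\pm-y\pm Tb_k\|\lesssim\sqrt W.\tag{B.7}$$
For $p_+=y+T(y_j-y)/(t_j-t_k)$, this follows from (B.5) and convexity of $F$.

For the past, (B.5) from $i+1$ to $k$ and $h_{k-1}\ge\frac14$ give $\|b_k-b_{i+1}\|^2\lesssim W$. Consequently
$$\sum_{l=i}^{k-1}h_l\|b_{l+1}-b_k\|^2\lesssim(t_k-t_i)W.$$
Also $\|b_{l+1}-b_l\|^2\lesssim W$, by (B.5) for one step. Convexity gives
$$F(y_i)\le\sum_{l=i}^{k-1}h_l\langle b_l-b_k,\,b_{l+1}-r_l\rangle,$$
and $2\langle b_l-b_k,b_{l+1}\rangle\le\|b_{l+1}-b_k\|^2+\|b_l\|^2-\|b_k\|^2$. Thus $F(y_i)\lesssim(t_k-t_i)W$, and $p_-=y+T(y_i-y)/(t_k-t_i)$ satisfies (B.7). The same estimate for the single step $l=k-1$ gives $F(y_{k-1})\lesssim h_{k-1}W$.

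**Step 3: the previous direction is flat.** Let $v=(x_k-x_{k-1})/h_{k-1}$. Then $v+b_k=z_k/h_{k-1}=O(\sqrt W)$. We have $F(x_k)\lesssim W$ and
$$F(x_{k-1})=B(x_{k-1},y_{k-1})+F(y_{k-1})+\langle b_{k-1}-b_k,z_{k-1}\rangle\lesssim h_{k-1}W .$$
By convexity, $F(x_k-v/4)\lesssim W$.

Put $u=(p_+-y)/T$. The midpoint of $y+u/4$ and $x_k-v/4$ is $y+z_k/2+(u-v)/8$. It lies within $O(\sqrt W)$ of $y$, and $F$ is $O(W)$ there. Lemma 6.1(a), applied to this point and to $x_k$, gives
$$\|z_k\|_y^2+\|u-v\|_y^2\lesssim W.$$
The same argument gives $\|(p_++p_-)/2-y\|_y^2\lesssim W$. Hence $x_k\pm2Mv$ is the midpoint of $p_\pm$ and a point $y+w_\pm$ with $\|w_\pm\|_y^2\lesssim W$. Therefore $\Gamma(x_k,2Mv)\lesssim W$.

**Step 4: the trial step is flat.** For $\|w\|_{x_k}=\sqrt W$, convexity gives
$$\langle g(x_k+v)-g(x_k),w\rangle\le B(x_k+v+w,x_k)\le\tfrac12\Gamma(x_k,2v)+\tfrac12B(x_k+2w,x_k)\lesssim W .$$
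So $\|g(x_k+v)-g(x_k)\|_{x_k,*}^2\lesssim W$. Lemma 6.2 then gives $\|H(x_k)v\|_{x_k,*}^2\lesssim W$.

In the present units, (B.4) reads $s-v=-(H(x_k)+I)^{-1}(e_{k-1}+H(x_k)v)$, where $s$ is the trial step. Thus $\|s-v\|_{x_k}^2\lesssim W$, and
$$\Gamma(x_k,Ms)\le\tfrac12\Gamma(x_k,2Mv)+\tfrac12\Gamma\big(x_k,2M(s-v)\big)\lesssim W.\qquad∎$$

### B.5 Proof of Proposition 6.5

Let $\omega(t)=\min\{t/T,T/t\}^5$, $\omega_k=\omega(t_{k+1})$ and $Z=\sum_k\omega_k\eta_k^{-4}$. This sum is finite because the $\eta_k$ are bounded below. Since $t_{k+1}\le5t_k$ for $k\ge1$, consecutive weights are comparable. It suffices to prove $Z=O(E(T)/T)$.

**Step 1: total variation.** By (B.6) and summation by parts,
$$\int\omega\,d\nu\lesssim\kappa\delta Z+\omega_0\|b_0\|^2+\sum_{l\ge1}\frac{\omega(t_l)}{t_l}\,h_{l-1}\|b_l\|^2 .$$
We have $\|b_0\|\le t_1^{-2}$ and $\Delta_0\le D\|b_0\|\le E(t_1)$. By Lemma 6.3, the terms $h_{l-1}\|b_l\|^2$ with $t_l\in[t,2t)$ sum to $O(E(t))$. Summing over dyadic $t$ gives
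$$\int\omega\,d\nu\lesssim\kappa\delta Z+E(T)/T.\tag{B.8}$$

**Step 2: early and doubled steps.** Call step $k$ *early* if $t_k<16K\eta_k$. Each dyadic range of times contains the ends of $O(K)$ early steps. So early steps contribute $O(K^5T^{-4})$ to $Z$.

Consider a step that is not early and has $\eta_k=2\eta_{k-1}$. Its term in $Z$ is at most one eighth of the preceding term. Such steps contribute at most $Z/8$.

**Step 3: steps with a rejection.** At every remaining step, the trial $\eta=2\eta_k$ failed. Let $I_k^M=[t_k-8M\eta_k,\ t_k+8M\eta_k]$. For $M\le K$, this interval lies in $[t_k/2,3t_k/2]$. By Lemma 6.4,
$$\nu(I_k^4)\gtrsim\delta\,\eta_k^{-4}\qquad\text{or}\qquad\nu(I_k^K)\gtrsim C_K^{-1}\eta_k^{-4}.$$

In each of these two families, select disjoint intervals greedily in order of increasing $\eta_k$. Every interval then meets a selected one that is no longer than itself, and their weights are comparable. A selected interval with parameter $\eta$ meets $O(M)$ intervals with parameter $2^m\eta$, because $h_k\ge\eta_k/2$.

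Summing the factors $16^{-m}$ shows that these steps contribute at most a constant times
$$\big(\delta^{-1}+KC_K\big)\int\omega\,d\nu .$$

**Step 4: absorption.** Take $\delta\le1/(KC_K)$. Combining Steps 2 and 3 with (B.8) gives
$$Z\le\tfrac18Z+C\kappa Z+O\big(E(T)/T\big),$$
where $C$ does not depend on $\kappa$ or $\delta$. Choosing $\kappa\le1/(2C)$ completes the proof. ∎
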